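# Convergence and Exact Rates of the AMQ Method for Sparse Bayesian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating minimization and quadratic approximation (AMQ) method of Yu, Shen and Song estimates the hyperparameters of sparse Bayesian learning models. Its known convergence theorem gives a subsequence whose limit satisfies a complementarity condition, and it gives no rate. We prove that, for every dictionary and every observation outside an algebraic hypersurface, the whole sequence converges to a Karush–Kuhn–Tucker (KKT) point from every positive initial point. For every observation without exception, there is a KKT accumulation point, and the objective gap equals $(\frac12\sqrt\tau\sum_i\sqrt{\lambda_i}+o(1))T_k^{-1/2}$. Here $\tau$ is the proximal parameter, $\lambda$ is the KKT multiplier, and $T_k$ is the accumulated step size. If no two columns of the dictionary are parallel, the limit is generically a strict local minimizer, and we find the leading term of the error in the iterates. The step sizes may be chosen by an explicit rule that does not involve $\tau$.

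## 1. Introduction

Hierarchical Bayesian models make it possible to learn from the data which unknowns of an inverse problem are negligible. Sparse Bayesian learning (SBL) [17, 19] does this by giving each unknown its own prior variance. The variances are fitted by maximizing the marginal likelihood, and many of the fitted values are zero. One therefore has to solve a non-convex problem whose solutions typically lie on the boundary of the nonnegative orthant.

The classical solvers are expectation-maximization, the iteration of MacKay [14], and convex bounding [18]. Yu, Shen and Song [20] interpreted all three as linearizations of a log determinant. They then introduced the AMQ method, which outperformed the three in their experiments.

Their main result [20, Theorem 5.3] shows that the objective decreases and that a subsequence of the iterates converges. If the step sizes along that subsequence have infinite sum, each coordinate of its limit either vanishes or has zero partial derivative. This conclusion is weaker than the KKT conditions, since the zero vector satisfies it for all data. The convergence rate and the influence of the proximal parameter $\tau>0$ are left open in [20].

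In this paper we strengthen that theorem and address both questions. We allow step sizes $\eta_k\in(0,1]$ with infinite sum that tend to zero, or obey an explicit bound free of $\tau$, or satisfy the hypothesis of [20]. With $T_k=1+\sum_{j<k}\eta_j$, the results are the following.

- For every observation, there is a KKT accumulation point, and $\sqrt{T_k}$ times the objective gap converges to an explicit constant (Theorem 4.4). No nondegeneracy is assumed.
- For observations outside an algebraic hypersurface, and thus with probability one under the model, the whole sequence converges to a KKT point from every positive initial point (Theorem 5.3).
- For pairwise non-parallel columns, prescribed step sizes, and almost all observations and initial points, the limit is a strict local minimizer, and $\sqrt{T_k}$ times the error converges to an explicit vector (Theorem 6.3).

Several recent works are close to ours. Balaji et al. [2] derive a family of multiplicative updates, including MacKay's, by majorization-minimization. Ollila et al. [15] prove that the accumulation points of certain projected algorithms are KKT points, with a rate for the best iterate. Neither paper treats AMQ. Chen, Fan and So [5] obtain whole-sequence convergence of Bregman methods from a scaled Łojasiewicz inequality. They establish it for kernels with closed domain and show that it fails for the logarithmic barrier. Near the boundary, AMQ has the geometry of the still more singular barrier $\sum_i1/\gamma_i$, so this route is not available.

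We use a rescaled control function instead. This device goes back to Kurdyka, Mostowski and Parusiński [11]; see [6, 9] for gradient flows that escape to infinity. Our summation argument is the standard one of [1]. Section 5 uses an approximate version of the dual conservation law of mirror descent [8], and Section 6 adapts the saddle avoidance arguments of [13, 16].

Section 2 recalls the model and the method, and Section 3 treats the step sizes. Sections 4, 5 and 6 prove the three theorems in turn. Section 7 concludes.

## 2. Sparse Bayesian Learning and the AMQ Method

Let $F\in\mathbb R^{m\times n}$ have columns $f_i$. We assume $f_i\ne0$, because a zero column affects neither the objective nor the iteration. The observation $y$ is $Fx$ plus Gaussian noise with covariance $\beta^{-1}I$. The prior is $x\sim\mathcal N(0,\Gamma)$ with $\Gamma=\operatorname{diag}(\gamma)$. The hyperparameters $\gamma\in\mathbb R^n_+$ are estimated by minimizing
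$$
L(\gamma)=\ell(S(\gamma)),\qquad \ell(S)=y^TS^{-1}y+\log\det S,\qquad S(\gamma)=\beta^{-1}I+F\Gamma F^T .
$$
The function $L$ is bounded below on $\mathbb R^n_+$ and analytic on a neighborhood of it. We write
$$
u_i=f_i^TS^{-1}y,\quad z_i=f_i^TS^{-1}f_i,\quad x_i=\gamma_iu_i,\quad g_i=\frac{\partial L}{\partial\gamma_i}=z_i-u_i^2,\quad p_i=\gamma_i^{3/2}g_i .
$$
From now on $x$ denotes this vector, which is the posterior mean. A point $\gamma\ge0$ is a *KKT point* if $g_i\geq0$ and $\gamma_ig_i=0$ for all $i$. Equivalently, $\min(\gamma,g)=0$ componentwise.

Fix $\tau>0$ and $\gamma^{(0)}\in\mathbb R^n_{++}$. In the variables $\theta_i=\gamma_i^{-1/2}$, AMQ moves a fraction $\eta_k$ of the way from $\theta_i$ to $\theta_i(\gamma_i^2z_i+\tau)/(x_i^2+\tau)$. This is the explicit update of [20, Section 5], and it reads
$$
\gamma_i^{(k+1)}=\frac{\gamma_i}{\rho_i^{2}},\qquad \rho_i=1-\eta_k+\eta_k\frac{\gamma_i^2z_i+\tau}{x_i^2+\tau}=1+\frac{\eta_k\gamma_i^2g_i}{x_i^2+\tau}. \tag{2.1}
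$$
In one-step formulas, quantities without an iteration index are evaluated at step $k$. The increment is
$$
\delta_i:=\gamma_i^{(k+1)}-\gamma_i=-\eta_kD_ig_i,\qquad D_i=\frac{\gamma_i^3(1+\rho_i)}{\rho_i^2(x_i^2+\tau)}. \tag{2.2}
$$
Throughout the paper,
$$
0<\eta_k\le1,\qquad T_k:=1+\sum_{j<k}\eta_j\to\infty .
$$

Let $R$ be an upper bound for all $\gamma_i^{(k)}$. Proposition 5.2 of [20] gives $L(\gamma^{(k+1)})\le L(\gamma^{(k)})-A_k+B_k$, where
$$
A_k=\eta_k\sum_i\frac{p_i^2}{x_i^2+\tau},\qquad B_k=\eta_k^2\sum_i\frac{(x_i^2+9R/5)\,p_i^2}{(x_i^2+\tau)^2}. \tag{2.3}
$$
The complementarity statement of [20, Theorem 5.3] assumes $B_k\le\kappa A_k$ for some $\kappa<1$.

The positive constants $c,C$, and those implicit in $O(\cdot)$, may depend on the data and the run but not on $k$. If $g(\gamma^{(k)})=0$ for some $k$, the sequence is constant from then on, and Theorems 4.4 and 5.3 hold trivially with $\lambda=0$. We exclude this case in Sections 3–5.

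## 3. Step Sizes and Descent

In [20], boundedness of the iterates is deduced from monotonicity of the objective. We first show that it holds without monotonicity.

**Lemma 3.1.** *Every AMQ sequence has the following properties.*

(i) *There is $R$ with $\gamma^{(k)}\in[0,R]^n$ for all $k$. Moreover, $c\le\rho_i\le C$ and $|\rho_i-1|\le C\eta_k\gamma_i^2$.*

(ii) *$\gamma_i^{(k)}\ge cT_k^{-1/2}$ for all $i$ and $k$.*

(iii) *If $\sum_k\eta_k\|p^{(k)}\|^2<\infty$, then $p^{(k)}\to0$ and $\delta^{(k)}\to0$.*

*Proof.* (i) The vector $x$ minimizes $\beta\|Fx-y\|^2+\sum_ix_i^2/\gamma_i$. It is thus a weighted least squares solution of the system $Fx=y$, $x=0$. For a system of full column rank with positive diagonal weights, such a solution lies in the convex hull of the solutions of the nonsingular square subsystems [3]. Hence $|x_i|\le X$, with $X$ independent of $\gamma$. By (2.1), $\rho_i\ge\rho_0:=\tau/(X^2+\tau)$.

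Let $G_k=\max_i\gamma_i^{(k)}$. If $\gamma_i<\rho_0^2G_k$, then $\gamma_i^{(k+1)}<G_k$. Otherwise
$$
\gamma_i^2z_i\ge\frac{\rho_0^4G_k^2\|f_i\|^2}{\beta^{-1}+G_k\|F\|^2}.
$$
The right side exceeds $X^2$ once $G_k$ exceeds a constant $\bar G$, and then $\rho_i\ge1$. It follows that $G_{k+1}\le\max(G_k,\bar G/\rho_0^2)$, which gives $R$. The remaining bounds follow from (2.1), since $g$ is bounded on $[0,R]^n$.

(ii) One step changes $\gamma_i^{-2}$ by $\gamma_i^{-2}(\rho_i^4-1)\le C\eta_k$. Sum over the steps.

(iii) The map $p$ is Lipschitz on $[0,R]^n$, and $\|\delta\|\le C\eta_k\|p\|$. So one step changes $\|p\|^2$ by at most $C\eta_k\|p\|^2$, and $\|p^{(k)}\|$ converges. The limit is zero because $\sum_k\eta_k=\infty$. ∎

The next bound sharpens the convex majorant used in [2, 18], which corresponds to $b=0$.

**Lemma 3.2.** *Let $b=1/(\beta\|F\|^2)$. For $\gamma,\gamma'\in\mathbb R_+^n$ and $\delta=\gamma'-\gamma$,*
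$$
L(\gamma')\le L(\gamma)+\sum_i\Big(g_i(\gamma)\delta_i+\frac{u_i(\gamma)^2\delta_i^2}{\gamma_i'+b}\Big).
$$

*Proof.* Put $S=S(\gamma)$, $S'=S(\gamma')$ and $\Delta=S'-S$. Then
$$
S'^{-1}=S^{-1}-S^{-1}\Delta S^{-1}+S^{-1}\Delta S'^{-1}\Delta S^{-1},\qquad \Delta S^{-1}y=\sum_i\delta_iu_if_i .
$$
Since $S'\succeq F(\Gamma'+bI)F^T$, we have
$$
F^TS'^{-1}F\preceq(\Gamma'+bI)^{-1}. \tag{3.1}
$$
So the quadratic term of $L$ increases by at most $\sum_i(-u_i^2\delta_i+u_i^2\delta_i^2/(\gamma_i'+b))$. By concavity, the log determinant increases by at most $\sum_iz_i\delta_i$. ∎

For an AMQ step, the $i$th summand in Lemma 3.2 equals $-\eta_k(1-q_i)D_ig_i^2$, where
$$
q_i=\frac{\eta_kD_iu_i^2}{\gamma_i^{(k+1)}+b}=\eta_k\,\frac{x_i^2}{x_i^2+\tau}\cdot\frac{1+\rho_i}{1+b\rho_i^2/\gamma_i}. \tag{3.2}
$$
We call a run **admissible** if $\limsup_k\max_iq_i^{(k)}<1$.

**Proposition 3.3.** *A run is admissible if one of the following holds, where $\kappa\in(0,1)$:*

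(i) *$\eta_k\to0$;*

(ii) *for all large $k$,*
$$
\eta_k\le\frac{2\kappa}{1+\sqrt{1+\beta\|F\|^2\|\gamma^{(k)}\|_\infty}}; \tag{3.3}
$$

(iii) *$B_k\le\kappa A_k$ for all $k$, as in [20].*

*Proof.* (i) By Lemma 3.1, $q_i\le C\eta_k$.

(ii) Put $t=\gamma_i/b$ and $M=(1+\sqrt{1+t})/2$. The quadratic $M(1+\rho^2/t)-(1+\rho)$ in $\rho$ has zero discriminant, so it is nonnegative. Therefore $q_i\le\eta_kM\le\kappa$.

(iii) The inequality preceding (2.3) gives $\sum_kA_k<\infty$, so $p^{(k)}\to0$ by Lemma 3.1. Thus $\rho_i\to1$. Since $\gamma_iz_i\le1$, we also have $x_i^2=\gamma_i^2z_i-\gamma_i^2g_i\le R+o(1)$.

Let $X_k=\max_ix_i^2$. We claim that $\eta_k\le(X_k+\tau)/(X_k+9R/5)$. If $\tau\ge9R/5$, this follows from $\eta_k\le1$. Otherwise, $B_k\le A_k$ and $p\neq0$ give $\eta_k\le(x_j^2+\tau)/(x_j^2+9R/5)$ for some $j$, and this ratio increases with $x_j^2$. The claim yields
$$
q_i\le(2+o(1))\frac{X_k}{X_k+9R/5}\le\frac57+o(1).\qquad ∎
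$$

By Lemma 3.1, the right side of (3.3) stays away from zero along a run. For comparison, the explicit sufficient condition stated in [20] is $\eta_k\le5\kappa\tau/(9R)$, and the main experiments there use $\tau=10^{-10}$.

**Proposition 3.4.** *For an admissible run and all large $k$,*
$$
L(\gamma^{(k+1)})\le L(\gamma^{(k)})-\frac{2\eta_k}{\tau}\sum_i\omega_ip_i^2,\qquad \omega_i\ge c,\qquad|\omega_i-1|\le C\gamma_i^2. \tag{3.4}
$$
*Consequently, $L(\gamma^{(k)})$ eventually decreases strictly to a limit $L^*$, and $p^{(k)}\to0$.*

*Proof.* Lemma 3.2 gives the inequality with
$$
\omega_i=(1-q_i)\,\frac{1+\rho_i}{2\rho_i^2}\,w_i,\qquad w_i:=\frac{\tau}{x_i^2+\tau}.
$$
Each of the three factors is eventually bounded below by a positive constant. Each is $1+O(\gamma_i^2)$, by Lemma 3.1 and $x_i^2\le C\gamma_i^2$. Summing (3.4) and applying Lemma 3.1(iii) proves the rest. ∎

## 4. Convergence Analysis for Arbitrary Observations

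In this section $y$ is arbitrary and the run is admissible. Put $e(\gamma)=L(\gamma)-L^*$ and $e_k=e(\gamma^{(k)})$, so that $e_k>0$ for large $k$.

The restrictions of $L$ and $g$ to a box $[0,R']^n$ are globally subanalytic. So are the sets and functions obtained from them by algebraic operations, inequalities, composition and suprema. We use three known facts.

- **(F1)** A point in the closure of a bounded semianalytic set is the value at $t=0$ of an analytic arc that lies in the set for small $t>0$ [4, 7].
- **(F2)** A globally subanalytic function of $\varepsilon>0$ that tends to zero as $\varepsilon\downarrow0$ is $O(\varepsilon^\alpha)$ for some $\alpha>0$ [7].
- **(F3)** Let $f$ be positive, differentiable and globally subanalytic on a bounded open set. Then there are $c,c'>0$ and $\mu\in(0,1)$ such that $\|\nabla f\|\ge cf^\mu$ wherever $f<c'$ [10, 12]. No extension of $f$ to the boundary is required.

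The first lemma adapts the usual proof of the Bochnak–Łojasiewicz inequality.

**Lemma 4.1.** *We have $e_k\le CT_k^{-1/2}$.*

*Proof.* We claim that $e^3\le C\|p\|^2$ at all points of $[0,R]^n$ where $e>0$ is small enough. Suppose not. Since $\|p\|^2=\sum_i\gamma_i^3g_i^2$ is analytic, (F1) gives an analytic arc $(\gamma(t),s(t))$ with $s(0)=e(\gamma(0))=0$ and
$$
\gamma(t)\in[0,R]^n,\qquad e>0,\qquad\|p\|^2<s(t)e^3\qquad\text{for small }t>0.
$$
By analyticity, $t\,de/dt\ge e/2$ and $|t\gamma_i'(t)|\le C\gamma_i(t)$ for small $t>0$. Hence
$$
e\le C\sum_i\gamma_i|g_i|=C\sum_i|p_i|^{2/3}|g_i|^{1/3}\le C\|p\|^{2/3}.
$$
This contradicts $s(t)\to0$ and proves the claim.

Now (3.4) gives $e_{k+1}\le e_k-c\eta_ke_k^3$ for large $k$. Thus $e_{k+1}^{-2}\ge e_k^{-2}+2c\eta_k$, and the lemma follows by summation. ∎

We next show that, at the scale of the iteration, $e$ nearly satisfies Euler's identity for functions of degree one. Define
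$$
d(\gamma,\varepsilon)=\frac{e(\gamma)-\langle\gamma,g(\gamma)\rangle}{\varepsilon}.
$$

**Lemma 4.2.** *For each $M>0$ there are $C,\alpha>0$ such that $|d(\gamma,\varepsilon)|\le C\varepsilon^\alpha$ whenever $\varepsilon>0$ is small and*
$$
\gamma\in[\varepsilon/M,R]^n,\qquad0\le e(\gamma)\le M\varepsilon,\qquad\|p(\gamma)\|^2\le M\varepsilon^3. \tag{4.1}
$$

*Proof.* By (F2), it suffices to show that the supremum of $|d|$ under (4.1) tends to zero with $\varepsilon$. If it does not, (F1) gives an analytic arc $(\gamma(t),\varepsilon(t))$ with $\varepsilon(0)=0$ along which $\varepsilon>0$, (4.1) holds and $|d|\ge c$ for $t>0$.

Let $a\ge1$ and $a_i\ge0$ be the orders of vanishing of $\varepsilon$ and $\gamma_i$ at $t=0$. By (4.1), $a_i\le a$ and
$$
\gamma_i|g_i|=|p_i|\gamma_i^{-1/2}\le\sqrt M\,\varepsilon\,(\varepsilon/\gamma_i)^{1/2}.
$$
This is $O(\varepsilon)$ for every $i$, and it is $o(\varepsilon)$ if $a_i<a$. Since $t\gamma_i'=(a_i+o(1))\gamma_i$, we get
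$$
t\,\frac{de}{dt}=\sum_ig_i\,t\gamma_i'=a\langle\gamma,g\rangle+o(\varepsilon).
$$
On the other hand, $e$ is analytic in $t$ and is $O(t^a)$, so $t\,de/dt=ae+o(\varepsilon)$. Hence $d\to0$ along the arc, a contradiction. ∎

We now rescale the iteration. At step $k$, put
$$
\varepsilon=T_k^{-1/2},\quad h=\frac{\eta_k}{T_k},\quad v_i=\Big(\frac{\varepsilon}{\gamma_i}\Big)^{1/2},\quad P_i=\frac{g_i}{v_i^{3}}=\frac{p_i}{\varepsilon^{3/2}},\quad r=P-\frac\tau4v .
$$
The vectors $v^{(k)}$ are bounded by Lemma 3.1(ii). Also $T_{k+1}=T_k(1+h_k)$, so $\sum_kh_k=\infty$. With $d=d(\gamma^{(k)},\varepsilon_k)$, we have
$$
\frac{e_k}{\varepsilon}=d+\langle v,r\rangle+\frac\tau4\|v\|^2. \tag{4.2}
$$
Our control function is
$$
E_k=\frac{e_k}{\varepsilon_k}+\frac\tau4\|v^{(k)}\|^2 .
$$

**Proposition 4.3.** *The sequence $v^{(k)}$ converges, $E_k$ converges, and $\sum_kh_k\|r^{(k)}\|<\infty$.*

*Proof.* Take $k$ large. We estimate the change of $E_k$, correct it to a decreasing quantity, and then apply (F3).

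*Step 1: the change of $E_k$.* We have $h\le\varepsilon^2$, and therefore $h\|P\|\le C\varepsilon^{1/2}$. Moreover, $\gamma_i^2v_i=\gamma_i^{3/2}\varepsilon^{1/2}$, so
$$
|w_i-1|v_i+|\omega_i-1|v_i\le C\varepsilon^{1/2}. \tag{4.3}
$$
The update (2.1) reads $v_i^{(k+1)}=(1+h)^{-1/4}(v_i+hw_iP_i/\tau)$. Expanding and using (4.3), we find
$$
v_i^{(k+1)}-v_i=h\Big(\frac{w_ir_i}{\tau}+O(\varepsilon^{1/2})\Big). \tag{4.4}
$$
Write $\mathcal E$ for any term of size $O(h\varepsilon^{1/2}(1+\|r\|))$. The square of (4.4) is such a term, so (4.3) gives
$$
\frac\tau4\big(\|v^{(k+1)}\|^2-\|v\|^2\big)=\frac h2\langle v,r\rangle+\mathcal E. \tag{4.5}
$$
Next, (3.4), $0<e_{k+1}\le e_k$ and $\sqrt{1+h}\le1+h/2$ imply
$$
\frac{e_{k+1}}{\varepsilon_{k+1}}-\frac{e_k}{\varepsilon}\le-\frac{2h}\tau\sum_i\omega_iP_i^2+\frac h2\,\frac{e_k}{\varepsilon}. \tag{4.6}
$$
Substituting $P=r+\tau v/4$ and using (4.3) again,
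$$
\frac{2h}\tau\sum_i\omega_iP_i^2=\frac{2h}\tau\sum_i\omega_ir_i^2+h\langle v,r\rangle+\frac{h\tau}8\|v\|^2+\mathcal E .
$$
Insert this and (4.2) into (4.6), and add (4.5). The terms in $\langle v,r\rangle$ and $\|v\|^2$ cancel. For some $c_0>0$, we are left with
$$
E_{k+1}-E_k\le h\big(-c_0\|r\|^2+d/2\big)+\mathcal E. \tag{4.7}
$$

*Step 2: a decreasing quantity.* By (4.2) and Lemma 4.1, $|d|\le C(1+\|r\|)$. Choose $M_1\ge1$ such that $|d|\le c_0\|r\|^2$ whenever $\|r\|\ge M_1$. When $\|r\|\le M_1$, the vector $P$ is bounded, so (4.1) holds with a fixed $M$. In that case Lemma 4.2 gives $|d|\le C\varepsilon^\alpha$, and we may assume $\alpha\le1/2$.

Fix an integer $N\ge3/\alpha$ and put $\sigma=\varepsilon^{1/N}$, so that $\varepsilon^{1/2}\le\varepsilon^\alpha\le\sigma^3$. In both cases, (4.7) and Young's inequality give
$$
E_{k+1}-E_k\le h(-c\|r\|^2+C\sigma^3).
$$
Also $\sigma_{k+1}^2=(1+h)^{-1/N}\sigma^2\le(1-ch)\sigma^2$. Since $\sigma_k\to0$, the positive numbers $\Phi_k=E_k+\sigma_k^2$ eventually satisfy
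$$
\Phi_{k+1}\le\Phi_k-ch(\|r\|+\sigma)^2. \tag{4.8}
$$
They therefore decrease strictly to a limit $\Phi^*$, and $E_k\to\Phi^*$.

*Step 3: summability.* We have $\Phi_k=\Phi(v^{(k)},\sigma_k)$, where
$$
\Phi(v,\sigma)=\sigma^{-N}e(\sigma^Nv_1^{-2},\dots,\sigma^Nv_n^{-2})+\frac\tau4\|v\|^2+\sigma^2 .
$$
Choose $V>\sup_k\|v^{(k)}\|_\infty$. The function $\Phi-\Phi^*$ satisfies the hypotheses of (F3) on the bounded open set
$$
\{(v,\sigma):\ 0<\sigma<1,\ \ 0<v_i<V\text{ and }\sigma^Nv_i^{-2}<R+1\text{ for all }i,\ \ \Phi>\Phi^*\}.
$$
This set contains $(v^{(k)},\sigma_k)$ for large $k$. Direct differentiation gives
$$
\nabla_v\Phi=-2r,\qquad\partial_\sigma\Phi=2\sigma-Nd/\sigma .
$$
If $\|r\|\le M_1$, then $|d|\le C\sigma^3$, and (F3) yields $(\Phi_k-\Phi^*)^\mu\le C(\|r\|+\sigma)$. If $\|r\|\ge M_1$, this inequality is trivial. By concavity of $t^{1-\mu}$ and (4.8),
$$
(\Phi_k-\Phi^*)^{1-\mu}-(\Phi_{k+1}-\Phi^*)^{1-\mu}\ge(1-\mu)\frac{\Phi_k-\Phi_{k+1}}{(\Phi_k-\Phi^*)^\mu}\ge ch(\|r\|+\sigma).
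$$
Thus $\sum_kh_k(\|r^{(k)}\|+\sigma_k)<\infty$. By (4.4), the increments of $v^{(k)}$ are absolutely summable. ∎

We can now state the first main result.

**Theorem 4.4.** *For every $y$ and every admissible run, the following hold.*

(i) *The iterates are bounded, $L(\gamma^{(k)})\to L^*$, and $\gamma_i^{(k)}g_i(\gamma^{(k)})\to0$ for every $i$.*

(ii) *For every $i$, the following limit exists and is finite:*
$$
\lambda_i=\lim_{k\to\infty}\frac{\tau}{4T_k(\gamma_i^{(k)})^2}.
$$

(iii) *Some accumulation point $\gamma^*$ is a KKT point with $\nabla L(\gamma^*)=\lambda$. Moreover, although $\sum_k\eta_k/T_k=\infty$,*
$$
\sum_k\frac{\eta_k}{T_k}\,\big\|\min\big(\gamma^{(k)},\nabla L(\gamma^{(k)})\big)\big\|<\infty .
$$

(iv) *The objective gap satisfies*
$$
\lim_{k\to\infty}\sqrt{T_k}\,\big(L(\gamma^{(k)})-L^*\big)=\frac{\sqrt\tau}{2}\sum_{i=1}^n\sqrt{\lambda_i}.
$$

*Proof.* (i) This follows from Lemma 3.1, Proposition 3.4 and $\gamma_i|g_i|\le C\|p\|^{2/3}$.

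(ii) The quotient equals $\lambda_i^{(k)}:=\tau(v_i^{(k)})^4/4$, which converges by Proposition 4.3.

(iii) Since $\sum_kh_k=\infty$, Proposition 4.3 gives a subsequence along which $r\to0$. We may assume that $\gamma^{(k)}\to\gamma^*$ along it. The identity $g_i-\lambda_i^{(k)}=v_i^3r_i$ shows that $g(\gamma^*)=\lambda\ge0$. Together with (i), this makes $\gamma^*$ a KKT point. For every $k$,
$$
|\min(\gamma_i,g_i)|\le|g_i-\lambda_i^{(k)}|+\big(\gamma_i^2\lambda_i^{(k)}\big)^{1/3}\le C\big(\|r\|+T_k^{-1/3}\big).
$$
The right side is summable against $h_k$.

(iv) The quotient $e_k/\varepsilon_k=E_k-\tau\|v^{(k)}\|^2/4$ converges. Along the subsequence in (iii), $d\to0$ by Lemma 4.2. So (4.2) identifies the limit as $\frac\tau4\lim_k\|v^{(k)}\|^2=\frac{\sqrt\tau}2\sum_i\sqrt{\lambda_i}$. ∎

## 5. Convergence of the Whole Sequence

The matrices $f_if_i^T$ may be linearly dependent. Then $L$ is constant along certain lines, and its critical points need not be isolated. For this reason we formulate nondegeneracy in terms of $S$.

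For $J\subseteq\{1,\dots,n\}$, let $V_J=\operatorname{span}\{f_if_i^T:i\in J\}$, and let $\Pi_J$ be the orthogonal projection onto $V_J$. Let $\mathcal M_J$ be the set of positive definite matrices in $\beta^{-1}I+V_J$. We call $y$ **regular** if, for every $J$, the restriction of $\ell$ to $\mathcal M_J$ has a nonsingular Hessian at each of its critical points.

We have $\nabla\ell(S)=S^{-1}-S^{-1}yy^TS^{-1}$ and $g_i=\langle\nabla\ell,f_if_i^T\rangle$. For symmetric $\Delta$,
$$
\nabla^2\ell(S)[\Delta,\Delta]=2\|S^{-1/2}\Delta S^{-1}y\|^2-\|S^{-1/2}\Delta S^{-1/2}\|_{\mathrm{Fro}}^2. \tag{5.1}
$$

**Lemma 5.1.** *For every $F$ and $\beta$, the non-regular observations lie in the zero set of a nonzero polynomial on $\mathbb R^m$.*

*Proof.* Fix $J$ and consider the map $(S,y)\mapsto\Pi_J\nabla\ell(S)$ from $\mathcal M_J\times\mathbb R^m$ to $V_J$. Suppose that $\Delta\in V_J$ is orthogonal to the range of its derivative at some point. Differentiation in $y$ gives $\Delta S^{-1}y=0$. Differentiation in $S$ along $\Delta$ gives $\nabla^2\ell[\Delta,\Delta]=0$. By (5.1), $\Delta=0$.

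The map is therefore a submersion, and its zero set is a manifold of dimension $m$ or is empty. The observations with a degenerate critical point on $\mathcal M_J$ are the critical values of the projection of this manifold to $y$. They form a null set by Sard's theorem. This set is semialgebraic, so it lies in a proper algebraic subset. Finally, take the union over $J$. ∎

**Lemma 5.2.** *If $y$ is regular and the run is admissible, then $S_k=S(\gamma^{(k)})$ converges to a matrix $S^*$, and*
$$
\|S_k-S^*\|\le C\|p^{(k)}\|^{2/5}\quad\text{for large }k. \tag{5.2}
$$

*Proof.* Let $\bar\gamma$ be an accumulation point with support $J$. By Theorem 4.4(i), $S(\bar\gamma)$ is a critical point of $\ell$ on $\mathcal M_J$. For each $J$ such points are isolated, so $S_k$ has at most countably many accumulation points. These form a connected set, because $S_k$ is bounded and $S_{k+1}-S_k\to0$. Hence there is only one, which we call $S^*$.

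Let $J_k=\{i:|g_i|\le\gamma_i\}$. Since $p_i^2=\gamma_i^3g_i^2$, we have $|g_i|\le\|p\|^{2/5}$ for $i\in J_k$ and $\gamma_i\le\|p\|^{2/5}$ for $i\notin J_k$. For a set $J$ that equals $J_k$ infinitely often, define
$$
\Xi(S)=\big((\mathrm{Id}-\Pi_J)(S-\beta^{-1}I),\ \Pi_J\nabla\ell(S)\big).
$$
Then $\|\Xi(S_k)\|\le C\|p^{(k)}\|^{2/5}$ whenever $J_k=J$. In particular $\Xi(S^*)=0$, so $S^*$ is a critical point on $\mathcal M_J$. By regularity, the derivative of $\Xi$ at $S^*$ is injective. Thus $\|S-S^*\|\le C\|\Xi(S)\|$ near $S^*$. There are finitely many $J$, so (5.2) follows. ∎

It remains to rule out a drift of $\gamma^{(k)}$ in directions that leave $S$ unchanged. For each such direction we construct a quantity that is conserved up to summable errors.

**Theorem 5.3.** *Let $F$ and $\beta$ be arbitrary, and let $y$ be regular. For every $\tau>0$ and every $\gamma^{(0)}\in\mathbb R^n_{++}$, each admissible run converges to a KKT point $\gamma^*$ with $\nabla L(\gamma^*)=\lambda$. The posterior means $x^{(k)}$ converge as well. In particular, these conclusions hold with probability one whenever $y$ has a density.*

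*Proof.* The vectors $u$ and $g$ are smooth functions of $S$. By Lemma 5.2 they converge, say $u^{(k)}\to u^*$, and Theorem 4.4(iii) shows that $g^{(k)}\to\lambda$. Hence every accumulation point is a KKT point with gradient $\lambda$. We show that there is only one.

We first claim that
$$
\sum_k\eta_k\|p^{(k)}\|^{7/5}<\infty. \tag{5.3}
$$
Consider the indices with $2^j\le T_k<2^{j+1}$, where $j$ is large. Over these indices, $\sum\eta_k\le2^{j+1}$. Also $\sum\eta_k\|p^{(k)}\|^2\le C2^{-j/2}$, by (3.4) and Lemma 4.1. Hölder's inequality bounds their contribution to (5.3) by
$$
C\,2^{3j/10}\,2^{-7j/20}=C\,2^{-j/20},
$$
which proves the claim.

For each $i$ with $\lambda_i=0$, define
$$
\zeta_i(t)=\frac{\tau}{4t^2}-\frac{(u_i^*)^2}{2}\log t,\qquad t>0 .
$$
This function is strictly decreasing and tends to $+\infty$ as $t\downarrow0$. By (2.1), $(\rho_i-1)(\tau\gamma_i^{-2}+u_i^2)=\eta_kg_i$. Taylor expansion in $\rho_i$ therefore gives
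$$
\begin{aligned}
\zeta_i(\gamma_i^{(k+1)})-\zeta_i(\gamma_i)&=\frac{\tau(\rho_i^4-1)}{4\gamma_i^2}+(u_i^*)^2\log\rho_i\\
&=\eta_kg_i+(\rho_i-1)\big((u_i^*)^2-u_i^2\big)+O(\eta_k^2\gamma_i^2g_i^2).
\end{aligned}
$$
Here $|\rho_i-1|\le C\eta_k\|p\|$. By (5.2) and $\lambda_i=0$, both $|u_i-u_i^*|$ and $|g_i|$ are $O(\|p\|^{2/5})$. In particular, $\gamma_i^2g_i^2=|p_i|^{4/3}|g_i|^{2/3}=O(\|p\|^{8/5})$. We conclude that
$$
\zeta_i(\gamma_i^{(k+1)})-\zeta_i(\gamma_i)=\eta_kg_i+O(\eta_k\|p\|^{7/5}). \tag{5.4}
$$

Let $\gamma'$ and $\gamma''$ be accumulation points, and put $\nu=\gamma'-\gamma''$. If $\nu_i\ne0$, then $\lambda_i=0$ by complementarity. Since $S(\gamma')=S(\gamma'')$, we have $\sum_i\nu_if_if_i^T=0$. Hence $\sum_i\nu_ig_i(\gamma)=0$ for every $\gamma$. By (5.3) and (5.4), the sequence
$$
\sum_{i:\,\nu_i\ne0}\nu_i\,\zeta_i(\gamma_i^{(k)})
$$
has a finite limit.

Every index with $\nu_i\ne0$ and $\gamma_i'=0$ has $\nu_i<0$. If there were such an index, the sum would tend to $-\infty$ along a subsequence converging to $\gamma'$. So $\gamma_i'>0$ whenever $\nu_i\neq0$, and by symmetry the same holds for $\gamma''$. Taking limits along subsequences converging to $\gamma'$ and to $\gamma''$ now gives
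$$
\sum_{i:\,\nu_i\ne0}(\gamma_i'-\gamma_i'')\big(\zeta_i(\gamma_i')-\zeta_i(\gamma_i'')\big)=0 .
$$
Each term is strictly negative, so the sum is empty and $\gamma'=\gamma''$. The convergence of $x^{(k)}$ follows by continuity, and the last assertion follows from Lemma 5.1. ∎

## 6. Local Optimality and the Influence of the Proximal Parameter

In this section no two columns of $F$ are parallel. The sequence $(\eta_k)$ is fixed in advance, independently of $\gamma^{(0)}$. For a KKT point $\gamma^*$, let $J$ be its support, $J^c$ the complement, and $H=\nabla^2L(\gamma^*)$. We begin with strict complementarity.

**Lemma 6.1.** *For almost every $y$, each KKT point with linearly independent columns $(f_j)_{j\in J}$ satisfies $g_i>0$ for all $i\in J^c$.*

*Proof.* Fix such a set $J$, an index $i\notin J$, and signs $s_j\in\{\pm1\}$ for $j\in J$. Consider the pairs $(\gamma,y)$ for which $\gamma$ has support $J$ and $u_j=s_j\sqrt{z_j}$ on $J$. They are parametrized analytically by $(\gamma_J,\xi)\in\mathbb R_{++}^J\times(\operatorname{range}F_J)^\perp$ through
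$$
S(\gamma)^{-1}y=F_J(F_J^TF_J)^{-1}\big(s_j\sqrt{z_j(\gamma)}\big)_{j\in J}+\xi .
$$
This parameter domain is connected and has dimension $m$. We show that $g_i$ does not vanish identically on it.

If $f_i\notin\operatorname{range}F_J$, then $g_i$ is a nonconstant function of $\xi$. Otherwise $f_i=\sum_{j\in J}a_jf_j$, with at least two nonzero coefficients. Put $\gamma_j=t/\nu_j^2$ with $\nu_j>0$. Since $F_J^TS^{-1}F_J=(\Gamma_J+\beta^{-1}(F_J^TF_J)^{-1})^{-1}$,
$$
\lim_{t\to\infty}t\,g_i=\sum_ja_j^2\nu_j^2-\Big(\sum_ja_js_j\nu_j\Big)^2 .
$$
The right side is a nonzero polynomial in $\nu$.

The zero set of $g_i$ is therefore null, and so is its image under the smooth map to $y\in\mathbb R^m$. Take the union over $J$, $i$ and the signs. ∎

We next linearize the iteration. By (2.2), one step is $\gamma\mapsto\gamma-\eta_kQ(\gamma,\eta_k)$, where $Q_i=D_ig_i$ is analytic near $\mathbb R_+^n\times[0,1]$. At a KKT point, $\rho_i=1$ for every $\eta$. Moreover, $g_i=0$ on $J$, and $D_i$ vanishes to third order on $J^c$. So the Jacobian of $Q$ in $\gamma$ at that point is, for every $\eta$,
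$$
K=D^*H,\qquad D^*=\operatorname{diag}\Big(\frac{2(\gamma_i^*)^3}{(x_i^*)^2+\tau}\Big).
$$
Its eigenvalues are $|J^c|$ zeros together with those of the symmetric matrix
$$
\widetilde K=(D^*_J)^{1/2}H_{JJ}(D_J^*)^{1/2},
$$
which has the same inertia as $H_{JJ}$.

By (5.1) and (3.1), $H\preceq2\operatorname{diag}((u_i^*)^2/(\gamma_i^*+b))$. The largest eigenvalue $\Lambda$ of $K$ is thus at most $\max_i2D_i^*(u_i^*)^2/(\gamma_i^*+b)$. Comparing with (3.2), we see that if an admissible run converges to $\gamma^*$, then
$$
\limsup_k\eta_k\Lambda<2. \tag{6.1}
$$

**Lemma 6.2.** *Fix $y$. The initial points whose runs are admissible and converge to a KKT point with $H_{JJ}\not\succeq0$ form a null set.*

*Proof.* Let $\gamma^*$ be such a limit. Choose $a>0$ so that all negative eigenvalues of $K$ are at most $-a$. The spectrum of $K$ is real. After triangularizing and rescaling the basis, $K$ is therefore as close as we wish to the diagonal matrix of its eigenvalues. In these coordinates, the Jacobian of $Q$ is within $a/4$ of that diagonal matrix on a bounded convex neighborhood $W$ of $\gamma^*$ in $\mathbb R_+^n$, uniformly in $\eta\in[0,1]$.

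Consider two orbits that stay in $W$ from a large time $k_0$ on. Split their difference as $(\xi_-,\xi_+)$, according to the negative and the nonnegative eigenvalues. By (6.1), one step gives
$$
\begin{aligned}
\|\xi_-^{(k+1)}\|&\ge(1+a\eta_k)\|\xi_-\|-\tfrac a4\eta_k(\|\xi_-\|+\|\xi_+\|),\\
\|\xi_+^{(k+1)}\|&\le\|\xi_+\|+\tfrac a4\eta_k(\|\xi_-\|+\|\xi_+\|).
\end{aligned}
$$
The inequality $\|\xi_-\|\ge\|\xi_+\|$ is thus preserved. When it holds, $\|\xi_-\|$ grows by a factor of at least $1+a\eta_k/2$. Since $W$ is bounded and $\sum_k\eta_k=\infty$, two distinct orbits cannot have $\xi_+=0$ at time $k_0$. By Fubini's theorem, the Borel set of time-$k_0$ positions of orbits that remain in $W$ is null.

Each AMQ step is an analytic map of $\mathbb R^n_{++}$ into itself, and its Jacobian tends to the identity as $\gamma\to0$. It is therefore a local diffeomorphism outside a null set, so preimages of null sets are null. Finally, countably many of the neighborhoods $W$ cover all the limits in question with their relative interiors. Taking the union over these and over $k_0$ proves the lemma. ∎

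**Theorem 6.3.** *For almost every $y$, there is a null set of initial points outside which every admissible run converges to a point $\gamma^*$ with the following properties.*

(i) *The columns $(f_j)_{j\in J}$ are linearly independent, $H_{JJ}\succ0$, and $\lambda_i>0$ for $i\in J^c$. In particular, $\gamma^*$ is a strict local minimizer of $L$ on $\mathbb R_+^n$ with at most $m$ nonzero entries.*

(ii) *We have $\sqrt{T_k}\,(\gamma^{(k)}-\gamma^*)\to\xi$, where*
$$
\xi_i=\frac12\sqrt{\frac{\tau}{\lambda_i}}\quad(i\in J^c),\qquad\xi_J=-H_{JJ}^{-1}H_{JJ^c}\,\xi_{J^c}.
$$
*If $n>m$, then $\xi\ne0$.*

*Proof.* Take $y$ regular and outside the null set of Lemma 6.1. By Theorem 5.3 and Lemma 6.2, we may assume that the run converges to a KKT point with $H_{JJ}\succeq0$.

(i) We first prove independence; compare the sparsity theorem for local minimizers in [19]. Suppose that $J_0\subseteq J$ is minimally dependent, with $\sum_{j\in J_0}a_jf_j=0$ and all $a_j\ne0$. Then $|J_0|\ge3$. Since $(u_j^*)^2=z_j(\gamma^*)>0$ on $J$, we may put
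$$
\Delta=\sum_{j\in J_0}\frac{a_j}{u_j^*}f_jf_j^T .
$$
Removing one term leaves a matrix of rank $|J_0|-1\ge2$, so $\Delta\ne0$. Also $\Delta(S^*)^{-1}y=\sum_ja_jf_j=0$. By (5.1), this is a direction of negative curvature, contrary to $H_{JJ}\succeq0$.

The columns are thus independent, and so are the matrices $f_jf_j^T$ for $j\in J$. Regularity gives $H_{JJ}\succ0$, and Lemma 6.1 gives $\lambda_i>0$ on $J^c$. These are the second-order sufficient conditions for a strict local minimum.

(ii) The formula on $J^c$ is Theorem 4.4(ii). It implies $\delta_{J^c}=O(\eta_kT_k^{-3/2})$, while $\delta_J=-\eta_k(D_J^*+o(1))g_J$. Put $\psi^{(k)}=(D_J^*)^{1/2}g_J^{(k)}$. Then
$$
\psi^{(k+1)}=\big(I-\eta_k\widetilde K+o(\eta_k)\big)\psi^{(k)}+O(\eta_kT_k^{-3/2}).
$$
By $\widetilde K\succ0$ and (6.1), the matrix in parentheses eventually has norm at most $1-c\eta_k$. Since $T_{k+1}/T_k=1+o(\eta_k)$, the numbers $t_k=T_k^{3/2}\|\psi^{(k)}\|$ eventually satisfy
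$$
t_{k+1}\le(1-c\eta_k/2)\,t_k+C\eta_k .
$$
They are therefore bounded, so $g_J^{(k)}=O(T_k^{-3/2})$. The expansion
$$
g_J^{(k)}=H_{JJ}(\gamma_J^{(k)}-\gamma_J^*)+H_{JJ^c}\gamma_{J^c}^{(k)}+O(\|\gamma^{(k)}-\gamma^*\|^2)
$$
now gives $\|\gamma^{(k)}-\gamma^*\|=O(T_k^{-1/2})$, and then the formula for $\xi_J$. If $n>m$, the set $J^c$ is nonempty by (i). ∎

Theorems 4.4 and 6.3 show that, among runs with the same limit, the leading error is proportional to $\sqrt{\tau/T_k}$. This agrees with the experimental finding in [20] that smaller values of $\tau$ give faster convergence. In the denoising case $F=I$, for example, the KKT point is unique and $\lambda_i=\beta\max(1-\beta y_i^2,0)$. The constant in Theorem 4.4(iv) can then be read off from the data.

The theorems also compare step size rules. The experiments in [20] use $\eta_0=1$ and $\eta_{k+1}=\eta_k(1-\chi\eta_k)$ with $\chi\in(0,1)$. Here $\eta_k\to0$, so every run is admissible. Moreover, $1/\eta_{k+1}-1/\eta_k\to\chi$, so $T_k\sim\chi^{-1}\log k$. Whenever $\lambda\ne0$, we obtain
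$$
L(\gamma^{(k)})-L^*\sim\frac12\sqrt{\frac{\chi\tau}{\log k}}\,\sum_i\sqrt{\lambda_i}.
$$
The convergence is then only logarithmic, although the constant is very small for $\tau=10^{-10}$. If one instead takes equality in (3.3), then $T_k\ge ck$, and Theorem 4.4 gives $L(\gamma^{(k)})-L^*=O(k^{-1/2})$ for all data.

## 7. Conclusion

We have shown that the unmodified AMQ method converges to a KKT point for almost every observation, whatever the dictionary and the positive initial point. For every observation, it has a KKT accumulation point, and its objective gap has an explicit coefficient at order $T_k^{-1/2}$. For pairwise non-parallel columns, the limit is generically a sparse strict local minimizer, and the iterates satisfy a matching expansion.

We have not proved convergence of the whole sequence for the exceptional observations of Lemma 5.1, where only Theorem 4.4 applies. This case remains open.

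## References

1. P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.* 16 (2005).
2. R. Balaji, K.-L. Chen, D. Cabric and B. D. Rao, Sparse Bayesian learning algorithms revisited: from learning majorizers to structured algorithmic learning using neural networks, arXiv:2604.02513.
3. A. Ben-Tal and M. Teboulle, A geometric property of the least squares solution of linear equations, *Linear Algebra Appl.* 139 (1990).
4. E. Bierstone and P. Milman, Semianalytic and subanalytic sets, *Publ. Math. IHÉS* 67 (1988).
5. H. Chen, J. Fan and A. M.-C. So, A unified framework for iterate convergence of Bregman proximal methods, arXiv:2608.05536.
6. T. Do, A. Jentzen and B. Kuckuck, On the gradient conjecture at infinity: finite spherical length for gradient trajectories of definable potentials, arXiv:2610.29211.
7. L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* 84 (1996).
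8. S. Gunasekar, J. Lee, D. Soudry and N. Srebro, Characterizing implicit bias in terms of optimization geometry, *ICML*, 2018.
9. Z. Ji and M. Telgarsky, Directional convergence and alignment in deep learning, *NeurIPS*, 2020.
10. K. Kurdyka, On gradients of functions definable in o-minimal structures, *Ann. Inst. Fourier* 48 (1998).
11. K. Kurdyka, T. Mostowski and A. Parusiński, Proof of the gradient conjecture of R. Thom, *Ann. of Math.* 152 (2000).
12. K. Kurdyka and A. Parusiński, $w_f$-stratification of subanalytic functions and the Łojasiewicz inequality, *C. R. Acad. Sci. Paris* 318 (1994).
13. J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht, Gradient descent only converges to minimizers, *COLT*, 2016.
14. D. J. C. MacKay, Bayesian interpolation, *Neural Comput.* 4 (1992).
15. E. Ollila, M. Esfandiari, D. P. Palomar and X. Wang, Efficient SCA algorithms for sparse Bayesian learning, arXiv:2610.34888.
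16. I. Panageas, G. Piliouras and X. Wang, First-order methods almost always avoid saddle points: the case of vanishing step-sizes, *NeurIPS*, 2019.
17. M. E. Tipping, Sparse Bayesian learning and the relevance vector machine, *J. Mach. Learn. Res.* 1 (2001).
18. D. Wipf and S. Nagarajan, A new view of automatic relevance determination, *NIPS*, 2007.
19. D. Wipf and B. D. Rao, Sparse Bayesian learning for basis selection, *IEEE Trans. Signal Process.* 52 (2004).
20. F. Yu, L. Shen and G. Song, Hyperparameter estimation for sparse Bayesian learning models, arXiv:2401.02544.
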